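# Sharp Convergence Rates for the Penalty-Free Neural Network Method on Complex Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty-free neural network (PFNN) method of Sheng and Yang solves quasilinear boundary-value problems with trial functions $g+\ell f$. The network $g$, with $n_1$ hidden units, is fitted to the Dirichlet data, the factor $\ell$ vanishes on the Dirichlet boundary, and the network $f$, with $n_2$ hidden units, minimizes the energy. The original convergence theorem gives no rate, and we show that it fails when the weights of $g$ are unrestricted. We prove that an explicit polynomial bound on these weights restores convergence without changing either loss. For energies of quadratic growth and solutions in $H^s(\Omega)$, $\Omega\subset\mathbb R^d$, the $H^1$ error is $O(n_1^{-(s-1)/\kappa+\varepsilon}+n_2^{-(s-1)/d+\varepsilon})$, where $\kappa$ is the dimension of the Dirichlet boundary. This holds for product length factors on domains with convex transversal edges, and on fractal domains such as the Koch snowflake. Both exponents are optimal for networks with polynomially bounded parameters. We also obtain rates for every growth exponent $p>1$ and, for smooth Dirichlet data, on arbitrary Lipschitz domains.

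**Keywords:** Penalty-free method; Shallow neural network; Convergence rate; Quasilinear elliptic equation; Complex geometry

## 1. Introduction

Neural networks are attractive trial functions for partial differential equations because they need no mesh. They do not, however, satisfy essential boundary conditions by themselves. The Deep Ritz method [3] adds a penalty for this purpose. An older approach, which goes back to Kantorovich [4], multiplies the trial function by a factor that vanishes on the boundary. It is well understood for splines and finite elements on smooth domains [5, 6], and it has long been used with networks [2, 7].

For inhomogeneous data this approach needs an extension of the data into the domain. Berg and Nyström [8] learn the extension with a separate network. The PFNN method of Sheng and Yang [1] combines such a network $g$ with energy minimization over $g+\ell f$. Theorem 1 of [1] asserts convergence in $W^{1,p}$ as both widths grow, without a rate. The later analyses of this ansatz that we know, including the density theorem of [9] and the error bounds of [10], assume that an exact extension is given.

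A learned extension causes two difficulties. It is fitted in $L^2$ of the boundary, which is weaker than the trace norm. Its values inside the domain are not trained at all and may be very large. In Section 5 we show that each difficulty can destroy convergence, so Theorem 1 of [1] needs an additional hypothesis.

In this work we show that one polynomial bound on the weights of $g$ removes both difficulties. The bound still allows $\|g\|_{W^{1,p}}$ to grow like a power of the width. Our main tool is a cancellation lemma: a function that is small on the Dirichlet boundary can be cancelled by $\ell f$, with an error governed by its boundary values alone. For $p=2$ it leads to

$$\|u-u^{n_1,n_2}\|_{H^1(\Omega)}\le C\big(n_1^{-(s-1)/\kappa+\varepsilon}+n_2^{-(s-1)/d+\varepsilon}\big).\tag{1}$$

Thus neither the least-squares fit nor the division by $\ell$ costs a derivative, even though $\ell$ may vanish to higher order at corners. We prove lower bounds with the same exponents. For $p\ne2$ we determine the exact worst-case loss in approximation order caused by a quasi-optimal $L^2$ fit.

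Section 2 describes the method and the geometries. Section 3 contains the analysis, and Section 4 compares it with earlier work. Section 5 gives counterexamples and applications, and Section 6 concludes.

## 2. The PFNN method

Consider the problem

$$-\nabla\cdot\big(\rho(|\nabla u|)\nabla u\big)+h(u)=0\ \text{ in }\Omega,\qquad u=\varphi\ \text{ on }\Gamma_D,\qquad \rho(|\nabla u|)\nabla u\cdot\mathbf n=\psi\ \text{ on }\Gamma_N .$$

Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded uniform domain, for example a Lipschitz domain or the Koch snowflake. We assume that $\Gamma=\overline{\Gamma_D}$ is *$\kappa$-regular* for some $d-1\le\kappa<d$. This means that its normalized $\kappa$-dimensional Hausdorff measure $\nu=\nu_0$ satisfies

$$cr^\kappa\le\nu(B(x,r))\le Cr^\kappa\qquad(x\in\Gamma)\tag{2}$$

for $0<r\le1$.

Fix $1<p<\infty$ and write $\|\cdot\|_{1,p}$ for the norm of $W^{1,p}(\Omega)$. Functions in this space extend boundedly to $W^{1,p}(\mathbb R^d)$ [11]. They have a bounded trace in $L^p(\nu_0)$, which does not depend on the extension [12, 13]. For $s>1$, the space $W^{s,p}(\Omega)$ consists of restrictions from $W^{s,p}(\mathbb R^d)$.

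Let $W_0$ be the closure of $C_c^\infty(\mathbb R^d\setminus\Gamma)$ in $W^{1,p}(\Omega)$. It contains the Lipschitz functions that vanish on $\Gamma$. Its elements have zero trace, so Rellich's theorem gives Friedrichs' inequality on $W_0$. We regard $\varphi$ as a function on $\mathbb R^d$, although the method sees only its trace. The solution $u$ is the minimizer over $\varphi+W_0$ of

$$I[w]=\int_\Omega\Big(\int_0^{|\nabla w|}\rho(y)y\,dy+\int_0^wh(y)\,dy\Big)dx-\langle\psi,w\rangle .$$

We allow any $\psi\in W^{1,p}(\Omega)^*$, so volume sources are included.

The activation $\sigma$ is smooth and not a polynomial, and each of its derivatives of positive order is bounded. Examples are the sine used in [1], tanh, the logistic function and softplus. Let $\mathcal F^n$ be the set of networks $\sum_{j=1}^na_j\sigma(\mathbf w_j\cdot x+b_j)$, and let $\mathcal F^n_R$ be the subset with

$$|\mathbf w_j|\le R,\qquad|b_j|\le R,\qquad\sum_j|a_j|\le R^{2d+2}.\tag{3}$$

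A *training measure of resolution $m$* is a probability measure $\nu$ on $\Gamma$ that satisfies (2), with fixed constants, for $m^{-1/\kappa}\le r\le1$. An example is the uniform measure on a maximal $m^{-1/\kappa}$-separated subset of $\Gamma$, which has about $m$ points. By $m=\infty$ we mean $\nu=\nu_0$.

Fix $1\le q<\infty$; the choice in [1] is $q=2$. The first stage returns any $g\in\mathcal F_R^{n_1}$ with

$$\|\varphi-g\|_{L^q(\nu)}\le2\min_{g'\in\mathcal F_R^{n_1}}\|\varphi-g'\|_{L^q(\nu)}.\tag{4}$$

The second stage returns any $u^{n_1,n_2}\in g+\ell\mathcal F^{n_2}$ whose energy is within a tolerance $\tau\le1$ of the infimum over this set. The bound (3) is the only restriction added to the scheme analysed in [1]. We denote the best approximation error by

$$E=\inf_{f\in\mathcal F^{n_2}}\|u-g-\ell f\|_{1,p}.$$

The length factor $\ell$ is Lipschitz on $\overline\Omega$, zero on $\Gamma$ and positive elsewhere. We treat three geometries.

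**(G1) Products of smooth factors.** Here $\kappa=d-1$, $\Gamma=\gamma_1\cup\dots\cup\gamma_k$ with each $\gamma_i$ compact and $(d-1)$-regular, and $\ell=l_1\cdots l_k$. Each $l_i\in C^\infty(\mathbb R^d)$ is comparable to $\operatorname{dist}(\cdot,\gamma_i)$ on $\overline\Omega$ and has nonzero gradient on $\gamma_i$. For $i\ne j$, the gradients $\nabla l_i$ and $\nabla l_j$ are linearly independent on $\gamma_i\cap\gamma_j$.

**(G2) Fractal boundaries.** Here $\kappa>d-1$, and $1/\ell$ extends smoothly to $\mathbb R^d\setminus\Gamma$ so that, for some $a\ge0$ and all $j\ge0$,

$$|D^j(1/\ell)|\le C_j\min\{1,\operatorname{dist}(\cdot,\Gamma)\}^{-a-j}.\tag{5}$$

A regularized distance function [14, Ch. VI] satisfies (5), as does a product of such functions over boundary segments.

**(G3) Boundaries with a singular set.** There are a nonempty compact $\Sigma\subset\Gamma$ and $\omega>0$ such that

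$$|\{x\in B(y,r'):\operatorname{dist}(x,\Sigma)<r\}|\le Cr^\omega (r')^{d-\omega}\qquad(y\in\mathbb R^d,\ 0<r\le r'\le1).\tag{6}$$

There are also finitely many $l_i\in C^\infty(\mathbb R^d)$ with $\nabla l_i\ne0$ on $\{l_i=0\}$; the constant $1$ is allowed. For each $z\in\overline\Omega\setminus\Sigma$, on the ball $B=B(z,c\operatorname{dist}(z,\Sigma))$, some $i$ and some $\vartheta\in C^\infty(B)$ satisfy

$$\Gamma\cap B=\{l_i=0\}\cap B,\qquad l_i=\vartheta\ell\ \text{ in }B\cap\Omega,\qquad|D^j\vartheta|\le C_j\operatorname{dist}(z,\Sigma)^{-a-j}.$$

The constants $c,a,C_j$ do not depend on $z$.

Every $\kappa$-regular $\Gamma$, with any factor obeying (5), satisfies (G3). One takes $\Sigma=\Gamma$, $\omega=d-\kappa$, $l_i=1$ and $\vartheta=1/\ell$.

## 3. Theoretical analysis of the PFNN method

For scalars or vectors $x,y$ and $p\le2$, set

$$\Delta_-(x,y)=(1+|x|+|y|)^{p-2}|x-y|^2,\qquad\Delta_+(x,y)=|x-y|^p.$$

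For $p>2$, interchange the two definitions. We assume that $\rho(y)y$ vanishes at $y=0$ and that

$$\begin{aligned}c\Delta_-(x,y)&\le(\rho(x)x-\rho(y)y)(x-y)\le C\Delta_+(x,y)&&(x,y\ge0),\\ 0&\le(h(x)-h(y))(x-y)\le C\Delta_+(x,y)&&(x,y\in\mathbb R).\end{aligned}\tag{7}$$

These inequalities follow from the structural assumptions of [1]. We write

$$\theta=\min\{p/2,\,2/p\},\qquad q_-=\min\{p,q\},\qquad q_+=\max\{p,q\}.$$

Fix a ball $B_0$ containing the unit neighbourhood of $\overline\Omega$. A function $F$, depending on a large parameter $N$, has *scale $N$ with exponent $K\ge0$* if

$$\sup_{B_0}|D^jF|\le C_jN^{K+j}\qquad\text{for all }j\ge0,$$

with $K$ and $C_j$ independent of $N$. We use the same term on smaller balls. By (3), all elements of $\mathcal F_R^n$ have scale $R$, with constants independent of $n$. Below, constants and thresholds for $N$ may depend on $K$, the $C_j$ and the fixed parameters, but not otherwise on $F$.

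We need five lemmas. The first is the usual energy comparison (compare [15, 16]). It does not require the trial functions to take the correct boundary values.

**Lemma 1.** *If $E\le1$, then*

$$\|u-u^{n_1,n_2}\|_{1,p}\le C\big(E^\theta+\tau^{1/\max\{2,p\}}\big),\tag{8}$$

*where $C$ depends on $u$ only through a bound for $\|u\|_{1,p}$.*

*Proof.* The first line of (7) extends to the vector field $A(\xi)=\rho(|\xi|)\xi$. Indeed, fix $|\xi|$ and $|\xi'|$. As functions of the cosine of the angle between the vectors, $(A(\xi)-A(\xi'))\cdot(\xi-\xi')$ is affine, $\Delta_-$ is convex and $\Delta_+$ is concave. It therefore suffices to check parallel and antiparallel vectors. The first case is (7), and the second follows from (7) with $y=0$.

Define

$$D(v)=I[v]-I[u]-I'[u](v-u)=\int_0^1\big(I'[u+y(v-u)]-I'[u]\big)(v-u)\,dy.$$

Since $I'[u]$ vanishes on $W_0$, the difference $D-I$ is constant on $g+\ell\mathcal F^{n_2}$. Let $w=u^{n_1,n_2}$, and let $w^*$ be an element of this set with $E^*=\|u-w^*\|_{1,p}\le2$. By (7) and Hölder's inequality,

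$$D(w)\le D(w^*)+\tau\le C(E^*)^{\min\{2,p\}}+\tau.$$

Put $X=\|\nabla(w-u)\|_{L^p}$. The lower bound in (7) gives $D(w)\ge cX^p$ if $p\ge2$. Together with Hölder's inequality, it gives $D(w)\ge cX^2(1+X)^{p-2}$ if $p<2$. Hence $X$ is bounded and $X^{\max\{2,p\}}\le CD(w)$. Apply Friedrichs' inequality to $w-w^*\in W_0$ and let $E^*\to E$. ∎

Let $\zeta$ be a real Schwartz function whose Fourier transform is compactly supported and constant near the origin, with $\int\zeta=1$. Put $v_N=v*N^d\zeta(N\cdot)$.

**Lemma 2.** *Let $s>1$ and $\|v\|_{W^{s,p}(\mathbb R^d)}\le1$. Then $v_N$ has scale $N$ with exponent $d$, and $\|v-v_N\|_{1,p}\le CN^{1-s}$. Moreover,*

$$\|v-v_N\|_{L^q(\nu)}\le CN^{d/p-s-\kappa/q_+}\tag{9}$$

*if either $\nu=\nu_0$ and the exponent is negative, or $m\ge N^\kappa$ and $s>d/p$.*

*Proof.* The first claim is Young's inequality. The pieces $F_\lambda=v_{2\lambda}-v_\lambda$ obey the Littlewood–Paley bound

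$$\|F_\lambda\|_{L^p}+\lambda^{-1}\|\nabla F_\lambda\|_{L^p}\le C\lambda^{-s}\qquad(\lambda\ge1),$$

which gives the second claim. If $F$ has Fourier support in $B(0,C\lambda)$, the Plancherel–Pólya inequality [17, Ch. 1] states that

$$\sum_Q\sup_Q|F|^p\le C\lambda^d\|F\|_{L^p(\mathbb R^d)}^p,\tag{10}$$

where $Q$ runs over a grid of cubes of side $1/\lambda$. Consequently,

$$\|F_\lambda\|_{L^{q_+}(\nu)}\le C\lambda^{d/p-s}\max_Q\nu(Q)^{1/q_+}.$$

For $\lambda\ge N$ we have $\nu(Q)\le C\lambda^{-\kappa}$ in the first case and $\nu(Q)\le CN^{-\kappa}$ in the second. Sum over $\lambda=2^jN$, $j\ge0$. ∎

The next lemma combines two known devices: the ridgelet representation [18] and the reduction of a measure by Carathéodory's theorem (see [19] for a related use with networks).

**Lemma 3.** *Let $(X,\kappa_X)$ be $(\Gamma,\kappa)$ or $(\overline\Omega,d)$, and let $F$ have scale $N$ with exponent $K$. For $\delta,J>0$ and large $N$, there is a network $f$ with at most $N^{\kappa_X(1+3\delta)}$ units such that*

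$$|\mathbf w_j|,|b_j|\le N^{1+\delta},\qquad\sum|a_j|\le CN^{K+d+1},\qquad|F-f|+|\nabla(F-f)|\le N^{-J}\ \text{ on }X.$$

*Proof.* Multiply $F$ by a fixed cutoff supported in $B_0$ and equal to $1$ near $\overline\Omega$. Then $F(x)=\int\widehat F(\xi)e^{i\xi\cdot x}d\xi$, with $|D^k\widehat F(\xi)|\le C_{k,j}N^K(1+|\xi|/N)^{-j}$ for all $k,j$.

Since $\sigma$ is not a polynomial, its distributional Fourier transform is not supported at $0$. So there is $\eta\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\tilde\eta(b)=\int\eta(y)e^{-iyb}dy$ satisfies $\int\sigma\tilde\eta=1$. Set

$$c(\mathbf w,b)=\int\widehat F(y\mathbf w)|y|^d\eta(y)e^{-iyb}\,dy.$$

Integration by parts in $y$ gives, for every $j$,

$$|c(\mathbf w,b)|\le C_jN^K(1+|\mathbf w|/N)^{-j}(1+|b|/N)^{-j}.$$

Fourier inversion gives $\int c(\mathbf w,b-\mathbf w\cdot x)\,d\mathbf w=F(x)\tilde\eta(b)$. Multiplying by $\sigma(b)$ and integrating, we obtain

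$$F(x)=\iint\operatorname{Re}c(\mathbf w,b)\,\sigma(\mathbf w\cdot x+b)\,d\mathbf w\,db.$$

Let $\tilde F$ be this integral restricted to $|\mathbf w|,|b|\le N^{1+\delta}$. Then $\|F-\tilde F\|_{C^1(B_0)}$ decays faster than every power of $N$. The integral $A$ of $|\operatorname{Re}c|$ over the restricted region is at most $CN^{K+d+1}$.

Cover $X$ by $Cr^{-\kappa_X}$ balls of radius $r=N^{-1-2\delta}$. Record all derivatives of $\tilde F$ of order less than $j$ at the centres. The resulting vector has at most $C_jr^{-\kappa_X}$ entries. It lies in the convex hull of the corresponding vectors of the functions $\pm A\sigma(\mathbf w\cdot x+b)$, with $(\mathbf w,b)$ in the restricted region.

By Carathéodory's theorem, a convex combination $f$ of at most $C_jr^{-\kappa_X}+1$ such functions has the same vector. Taylor's theorem bounds $\tilde F-f$ and its gradient on each ball by

$$C_jAN^{(1+\delta)j}r^{j-1}=C_jAN^{1+2\delta-\delta j}.$$

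Choose $j$ large. ∎

In the next two lemmas $r=N^{-1-\delta}$ and $[v]_B=\sup_B(|v|+r|\nabla v|)$. The first is a norming-set argument [20], based on a polynomial inequality of the type studied in [12, Ch. II].

**Lemma 4.** *Let $v$ have scale $N$ on a ball $B\subset\mathbb R^{d'}$ of radius comparable to $r$. Suppose that $G\subset B$ carries a probability measure giving mass at most $Cy^{\kappa'}$ to every ball of radius $yr$, where $\kappa'>d'-1$. For every $J$ there is $c_0>0$ such that*

$$[v]_B\le C\sup_S|v|+CN^{-J}$$

*whenever $S\subset B$ has a point within $c_0r$ of each point of $G$.*

*Proof.* Since $Nr=N^{-\delta}$, a Taylor polynomial $\pi$ of fixed, sufficiently high degree satisfies $[v-\pi]_B\le CN^{-J}$.

Polynomials of this degree obey $[\pi]_B\le C\sup_G|\pi|$, uniformly in $G$. Otherwise, rescale $B$ to the unit ball and pass to a limit of normalized polynomials and a weak limit of the measures. The zero set of a nonzero polynomial would then carry a probability measure with the same growth bound. It would have Hausdorff dimension at least $\kappa'>d'-1$, which is impossible.

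Thus $[\pi]_B\le C\sup_S|\pi|+Cc_0[\pi]_B$, and the last term is absorbed when $c_0$ is small. ∎

We now prove the cancellation lemma. Let $\Lambda\ge5$ be a large constant depending only on the geometry. Let $Z$ be a maximal $r$-separated subset of $\overline\Omega$, and put $B_z=B(z,2\Lambda r)$. Under (G3), let $Z_\Sigma$ consist of the $z\in Z$ within $\Lambda r$ of $\Sigma$. Under (G1) and (G2), let $Z_\Sigma=\varnothing$. Define the seminorm

$$T(e)=\Big(r^d\sum_{z\in Z_\Sigma}\sup_{B_z}|\nabla e|^p\Big)^{1/p}.$$

**Lemma 5.** *Assume one of (G1)–(G3). Let $e$ have scale $N$, let $0<\delta\le1$ and $J>0$, and suppose that $m\ge N^{\kappa(1+2\delta)}$. For large $N$ there is a network $f$, with at most $N^{d(1+7\delta)}$ units and parameters bounded by a fixed power of $N$, such that*

$$\|e-\ell f\|_{1,p}\le C\big(r^{d/p-1-\kappa/q_-}\|e\|_{L^q(\nu)}+T(e)+N^{-J}\big).\tag{11}$$

*Proof.* Let $c_0$ be a small constant independent of $N$. Take a maximal $c_0r/2$-separated subset of $\Gamma$. In each of the disjoint balls of radius $c_0r/4$ about its points, select a point of $\Gamma$ where $|e|$ does not exceed its $\nu$-average on that ball. The selected set $S$ has a point within $c_0r$ of every point of $\Gamma$. For large $N$, (2) applies to these balls, so Jensen's inequality gives

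$$\sum_{x\in S}|e(x)|^{q'}\le Cr^{-\kappa}\|e\|_{L^{q'}(\nu)}^{q'}\qquad(q'\ge1).\tag{12}$$

Let $e_z=\max_{S\cap B_z}|e|$, with $e_z=0$ if the set is empty. For $z\notin Z_\Sigma$ we shall construct $F_z$ of scale $1/r$ on $B(z,2r)$, uniformly in $z$, such that

$$[e-\ell F_z]_{B(z,2r)\cap\Omega}\le C(e_z+N^{-J}).\tag{13}$$

For $z\in Z_\Sigma$ take $F_z=0$. Since $S$ then meets $B_z$, estimate (13) holds with the additional term $Cr\sup_{B_z}|\nabla e|$.

These estimates imply the lemma. Take a partition of unity on $\overline\Omega$ with $\chi_z\in C_c^\infty(B(z,2r))$ and $|D^j\chi_z|\le C_jr^{-j}$. Then $F=\sum\chi_zF_z$ has scale $1/r$, and bounded overlap gives

$$\|e-\ell F\|_{1,p}\le C\big(r^{d/p-1}\|e\|_{\ell^p(S)}+T(e)+r^{-1}N^{-J}\big).$$

By (12), $\|e\|_{\ell^p(S)}\le\|e\|_{\ell^{q_-}(S)}\le Cr^{-\kappa/q_-}\|e\|_{L^q(\nu)}$. Replace $F$ by the network from Lemma 3 with $X=\overline\Omega$. Since $\ell$ is Lipschitz and $J$ is arbitrary, (11) follows. It remains to prove (13).

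*Case (G1).* Near $\gamma_i$, let $P_i$ be the nearest-point projection onto the smooth hypersurface $\mathcal M_i=\{l_i=0\}$. There $x-P_ix=l_i(x)V_i(x)$ for a smooth vector field $V_i$. Hence every smooth $F$ satisfies

$$F=F\circ P_i+l_iQ_iF,\qquad Q_iF(x)=\int_0^1V_i(x)\cdot\nabla F\big(P_ix+y(x-P_ix)\big)\,dy.\tag{14}$$

We multiply $Q_iF$ by a fixed cutoff so that it is defined on $B_0$. The identity persists in a fixed neighbourhood of $\gamma_i$. If $F$ has scale $N$, so does $Q_iF$, with the exponent raised by one.

Fix $z$, and number the faces so that $\gamma_1,\dots,\gamma_{k'}$ are those within $\Lambda r$ of $z$. For large $\Lambda$, the remaining factors are at least $r$ on $B(z,2r)$. Put

$$F_0=e,\qquad F_i=Q_iF_{i-1},\qquad H_i=l_1\cdots l_{i-1}\,(F_{i-1}\circ P_i).$$

Repeated use of (14) gives

$$e=H_1+\dots+H_i+l_1\cdots l_iF_i\quad\text{on }B_z\qquad(i\le k').\tag{15}$$

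Take $F_z=F_{k'}/(l_{k'+1}\cdots l_k)$. It has scale $1/r$, and $e-\ell F_z=\sum_{i\le k'}H_i$. We show by induction on $i$ that $[H_i]_{B_z}\le C(e_z+N^{-J})$.

Let $z_i\in\gamma_i$ be nearest to $z$, and set

$$G=\{x\in\gamma_i\cap B(z_i,r):\ l_j(x)\ge2c_1r\text{ for all }j\ne i\}.$$

We claim that $G$ has area at least $cr^{d-1}$ for a small geometric constant $c_1<1/2$. Suppose that $l_j<r$ somewhere on $\gamma_i\cap B(z_i,r)$. Then $z_i$ is within $Cr$ of $\gamma_j$, so by compactness it is close to $\gamma_i\cap\gamma_j$ when $r$ is small. By transversality, the tangential gradient of $l_j$ on $\mathcal M_i\cap B(z_i,r)$ is bounded below and nearly constant. The part of this surface where $|l_j|<2c_1r$ therefore has area at most $Cc_1r^{d-1}$. The claim follows from the regularity of $\gamma_i$.

For small $c_0$, the points of $S$ within $c_0r$ of $G$ satisfy $l_j\ge c_1r$ for all $j\ne i$. They must therefore lie on $\gamma_i$. At these points (15) gives

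$$|F_{i-1}|\le Cr^{1-i}\Big(e_z+\sum_{j<i}[H_j]_{B_z}\Big).$$

Apply Lemma 4, with $d'=\kappa'=d-1$, in a graph chart of $\mathcal M_i$ of radius $Cr$ that covers $P_i(B_z)$. It gives the same bound for $[F_{i-1}\circ P_i]_{B_z}$, up to $CN^{-J}$. Since $[l_1\cdots l_{i-1}]_{B_z}\le Cr^{i-1}$, the powers of $r$ cancel and the induction is complete.

*Case (G2).* If $\operatorname{dist}(z,\Gamma)>3r$, take $F_z=e/\ell$, which has scale $1/r$ by (5). Otherwise take $F_z=0$. Then (13) is Lemma 4 on $B_z$, with $\kappa'=\kappa>d-1$ and $G=\Gamma\cap B(z',r)$, where $z'\in\Gamma$ is nearest to $z$.

*Case (G3).* For large $\Lambda$ and $z\notin Z_\Sigma$, the ball in (G3) contains $B(z,5r)$. If $\operatorname{dist}(z,\{l_i=0\})>3r$, then $|l_i|\ge cr$ on $B(z,2r)$, and we take $F_z=\vartheta e/l_i$. Otherwise use (14) for this hypersurface and take $F_z=\vartheta Q_ie$. Then $e-\ell F_z=e\circ P_i$. Since $\Gamma$ coincides with $\{l_i=0\}$ in $B(z,5r)$, Lemma 4 in a graph chart gives (13). ∎

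We can now state the main theorem.

**Theorem 1.** *Assume (G1) or (G2). Let $\varphi\in W^{t,p}(\mathbb R^d)$ with*

$$\alpha:=t-1-\kappa\Big|\frac1p-\frac1q\Big|>0,\tag{16}$$

*and assume $t>d/p$ if $m<\infty$. Fix $\beta>0$, and let $n_1,m\ge R^{\kappa+\beta}$ and $n_2\ge R^{d+\beta}$. The following hold for every output of the two stages.*

*(a) $\|u-u^{n_1,n_2}\|_{1,p}\to0$ as $R\to\infty$ and $\tau\to0$. No additional regularity of $u$ is needed.*

*(b) If $u\in W^{s,p}(\Omega)$ with $1<s\le t$, then for every $\varepsilon>0$ and all large $R$, estimate (8) holds and*

$$E\le C\big(R^{-\alpha+\varepsilon}+n_2^{-(s-1)/d+\varepsilon}\big).\tag{17}$$

*The constants in (b) depend on $u$ and $\varphi$ only through bounds for their $W^{s,p}$ and $W^{t,p}$ norms.*

*Proof.* Let $\delta>0$ be small in terms of $\beta$ and $\varepsilon$.

First, we bound the training error. Put $N=R^{1-\delta}$ and apply Lemma 3 to $\varphi_N$ with $X=\Gamma$. The resulting network has at most $N^{\kappa(1+3\delta)}\le n_1$ units. Its inner parameters are at most $N^{1+\delta}\le R$, and $\sum|a_j|\le CN^{2d+1}\le R^{2d+2}$. It is therefore a competitor in (4).

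Since $\alpha>0$ and $1+\kappa/p>d/p$, the exponent $d/p-t-\kappa/q_+$ is negative. Hence (9) applies and gives

$$\|\varphi-g\|_{L^q(\nu)}+\|\varphi_N-g\|_{L^q(\nu)}\le CN^{d/p-t-\kappa/q_+}.\tag{18}$$

Next, we cancel the error of the extension. The function $e=\varphi_N-g$ has scale $R$, and $T(e)=0$. Lemma 5, applied at scale $R$, gives a network $f_1$ with at most $n_2/2$ units such that

$$\|\varphi-g-\ell f_1\|_{1,p}\le CN^{1-t}+CR^{(1+\delta)(1-d/p+\kappa/q_-)}N^{d/p-t-\kappa/q_+}\le CR^{-\alpha+O(\delta)}.\tag{19}$$

Finally, we approximate $v=u-\varphi$, which extends to $W^{s,p}(\mathbb R^d)$ and has zero trace. Define $M$ by $M^{d(1+7\delta)}=n_2/2$. By (9), $\|v_M\|_{L^p(\nu_0)}\le CM^{(d-\kappa)/p-s}$. Apply Lemma 5 to $v_M$ at scale $M$, using $\nu_0$ and $p$ in place of $\nu$ and $q$. This gives $f_2$ with at most $n_2/2$ units and

$$\|v-\ell f_2\|_{1,p}\le CM^{1-s+O(\delta)}.\tag{20}$$

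The choice $f=f_1+f_2$ proves (17), and Lemma 1 completes (b).

For (a), approximate $u-\varphi\in W_0$ by a fixed $v\in C_c^\infty(\mathbb R^d\setminus\Gamma)$ and apply (20) to it. Together with (19), this shows that $E\to0$. Apply Lemma 1 again. ∎

In particular, take $q=p$, $t=s$, $m\ge n_1$ and $R=\min\{n_1^{1/\kappa},n_2^{1/d}\}^{1-\delta}$ with $\delta$ small. Then

$$E\le C\big(n_1^{-(s-1)/\kappa+\varepsilon}+n_2^{-(s-1)/d+\varepsilon}\big).\tag{21}$$

For $p=2$ and sufficiently small $\tau$, this gives (1).

For smooth Dirichlet data, re-entrant corners and rough boundaries can also be treated, and a very small boundary network suffices.

**Theorem 2.** *Assume (G3) and $\varphi\in C_c^\infty(\mathbb R^d)$. Let $0<\varepsilon<\min\{1,\omega/p\}$ and*

$$R=N^{\varepsilon/(2d+3)},\qquad n_1\ge N^\varepsilon,\qquad m\ge N^{\kappa+\varepsilon},\qquad n_2\ge N^{d+\varepsilon}.$$

*Then $\|u-u^{n_1,n_2}\|_{1,p}\to0$ as $N\to\infty$ and $\tau\to0$. If $u\in W^{s,p}(\Omega)$ with $s>1$, then for large $N$ estimate (8) holds and*

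$$E\le CN^{-\min\{s-1,\,\omega/p\}+\varepsilon}.$$

*Proof.* The proof of (18) does not use the length factor. It applies with $\beta=d-\kappa$ and every large $t$. Hence $\|\varphi-g\|_{L^q(\nu)}$ decays faster than every power of $N$.

We use Lemma 5 at scale $N$, with $\delta$ small in terms of $\varepsilon$. By (6), for $1\le\lambda\le N$ a cube of side $1/\lambda$ meets at most $C(r\lambda)^{\omega-d}$ of the balls $B_z$, $z\in Z_\Sigma$. The function $\varphi-g$ has scale $N$ and gradient at most $CR^{2d+3}=CN^\varepsilon$. Thus $T(\varphi-g)\le CN^{\varepsilon-\omega/p}$, and (11) gives $f_1$ with

$$\|\varphi-g-\ell f_1\|_{1,p}\le CN^{\varepsilon-\omega/p}.$$

For $v=u-\varphi$, the proof of (20) applies with $M=N$ and the additional term $T(v_N)$. Split $v_N$ into dyadic frequency pieces as in Lemma 2, with frequencies $1\le\lambda\le N$. The count above and (10) give

$$T(v_N)\le C\sum_\lambda(r\lambda)^{\omega/p}\lambda^{1-s}\le CN^{-\min\{s-1,\,\omega/p\}}\log N.$$

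Each of the two networks has at most $N^{d(1+7\delta)}\le n_2/2$ units. We conclude as in Theorem 1. ∎

The last theorem shows that the exponents in (21) and (16) cannot be improved. Note that any $u\in W^{s,p}(\mathbb R^d)$ is the solution for $\varphi=u$ and a suitable $\psi$.

**Theorem 3.**

*(a) Fix $s>1$ and $L>0$, and let $n_1,n_2\ge2$. Let $g\in\mathcal F^{n_1}$ be chosen by any rule depending only on the Dirichlet data, with parameters bounded by $n_1^L$. There is $u$ with $\|u\|_{W^{s,p}(\mathbb R^d)}\le1$ such that every $f\in\mathcal F^{n_2}$ with parameters bounded by $n_2^L$ satisfies*

$$\|u-g-\ell f\|_{1,p}\ge c\big((n_1\log n_1)^{-(s-1)/\kappa}+(n_2\log n_2)^{-(s-1)/d}\big).$$

*(b) Assume (G1) or (G2). Let $\nu=\nu_0$, $q\ne p$, $t>1$ and $n_1\ge R^{\kappa+\beta}$ with $\beta>0$. Define $\alpha$ as in (16), allowing either sign. For every $\varepsilon>0$ and large $R$, there are a smooth $\varphi$ with $\|\varphi\|_{W^{t,p}(\mathbb R^d)}\le1$ and a network $g$ satisfying (4) such that $E\ge R^{-\alpha-\varepsilon}$ for every $n_2$.*

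*Proof.* Fix $\phi\in C_c^\infty(B(0,2))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,1)$. By (2), we can choose $\Lambda_0>2$ so that $\nu_0(B(x,\Lambda_0r)\setminus B(x,2r))\ge cr^\kappa$ for $x\in\Gamma$ and small $r$. For a $4\Lambda_0r$-separated set $X\subset\Gamma$, define

$$\phi_{r,X}=\sum_{x\in X}\phi\Big(\frac{\cdot-x}r\Big),\qquad|v|_{r,X}^p=r^{d-p-\kappa}\sum_{x\in X}\inf_{y\in\mathbb R}\int_{B(x,\Lambda_0r)}|v-y|^p\,d\nu_0.$$

This seminorm depends only on the trace of $v$. Apply the scaled trace and Poincaré inequalities to an extension of $v$ on the disjoint balls $B(x,2\Lambda_0r)$. They give

$$|v|_{r,X}\le C\|v\|_{1,p}.\tag{22}$$

For $Y,Y'\subset X$ we also have

$$\|\phi_{r,Y}\|_{W^{s,p}}\le Cr^{d/p-s}|Y|^{1/p},\qquad|\phi_{r,Y}-\phi_{r,Y'}|_{r,X}\ge cr^{d/p-1}|Y\triangle Y'|^{1/p}.\tag{23}$$

The first bound follows by interpolation between integer orders. The second holds because each bump takes both values $0$ and $1$ on subsets of its ball of measure at least $cr^\kappa$.

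(a) We use the classical entropy argument. Take $X$ maximal, so that $|X|\simeq r^{-\kappa}$. The Varshamov–Gilbert bound provides at least $2^{|X|/8}$ subsets $Y$ with pairwise symmetric differences of size at least $|X|/8$. By (23), the functions

$$u_Y=cr^{s-d/p}|X|^{-1/p}\phi_{r,Y}$$

lie in the unit ball of $W^{s,p}$ and are $cr^{s-1}$-separated in $|\cdot|_{r,X}$.

Suppose that each were approximated within a sufficiently small multiple of $r^{s-1}$. Since $\ell f$ has zero trace, (22) shows that the corresponding networks $g$ would be $cr^{s-1}$-separated in $C^1(\overline\Omega)$. The map from parameters to $C^1(\overline\Omega)$ has Lipschitz constant at most $Cn_1^C$. Such a separated family therefore has at most $(n_1/r)^{Cn_1}$ members. This is a contradiction when $r^{-\kappa}=An_1\log n_1$ with $A$ a large constant, and the first term follows.

For the second term, place about $r^{-d}$ bumps in a fixed ball compactly contained in $\Omega$. The resulting $u_Y$ are $cr^{s-1}$-separated in $W^{1,p}(\Omega)$. They have zero Dirichlet data, so they share the same $g$. The same count, applied to $f$ with $r^{-d}=An_2\log n_2$, gives the second term. Take the worse of the two examples.

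(b) Put $r=R^{-1-\delta}$, $r_1=R^{-1-2\delta}$ and $r_2=R^{-1+\delta}$, with $\delta$ small. Choose $X,Y\subset\Gamma$ as follows.

- If $q<p$, let $X$ be maximal $4\Lambda_0r$-separated and let $Y$ be one point.
- If $q>p$, let $X$ be one point and let $Y$ be maximal $4\Lambda_0r_2$-separated.

Set $\varphi=cr_1^{t-d/p}|X|^{-1/p}\phi_{r_1,X}$. In both cases,

$$\eta:=\|\varphi\|_{L^q(\nu_0)}=R^{d/p-t-\kappa/q_++O(\delta)},\qquad\|\varphi\|_{1,p}\le CR^{1-t}.$$

Let $g_0$ attain the minimum in (4). Comparison with zero gives $\|g_0\|_{L^q(\nu_0)}\le2\eta$. Apply (13) to $e=g_0$ at scale $R$ and restrict it to $\Gamma$, where $\ell=0$. Together with (12), this yields

$$\|g_0\mathbf 1_{\operatorname{supp}\varphi}\|_{L^q(\nu_0)}\le C(r_1/r)^{\kappa/q}\eta+CR^{-J}\le\eta/4.$$

So the minimum is at least $3\eta/4$. Every $g\in\mathcal F_R^{n_1}$ with $\|g\|_{L^q(\nu_0)}\le\eta/2$ therefore satisfies (4).

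Let $F$ be the multiple of $\phi_{r_2,Y}$ whose $L^q(\nu_0)$ norm is $\eta/4$. Its amplitude is comparable to $\eta(r_2^\kappa|Y|)^{-1/q}\le Cr_2^{-d}$, so it has scale $1/r_2$ with exponent $d$. As in the proof of (18), Lemma 3 gives $g\in\mathcal F_R^{n_1}$ within $R^{-J}$ of $F$ on $\Gamma$, for any fixed $J$. This $g$ satisfies (4).

The trace of $u-g-\ell f$ is $\varphi-g$. Hence (22) and (23) give

$$CE\ge|\varphi-g|_{r_2,Y}\ge c\,\eta\,r_2^{d/p-1-\kappa/q_-}-CR^{1-t}=R^{-\alpha+O(\delta)}-CR^{1-t}.$$

Since $q\ne p$, we have $\alpha<t-1$, and the first term dominates for small $\delta$. ∎

We close the section with two remarks. First, the networks $f$ constructed in Theorems 1 and 2 have parameters bounded by $n_2^L$ for a fixed $L$. These theorems therefore remain true if the second stage is restricted in this way, and Theorem 3(a) then concerns the same class.

Second, $\bigcup_n\ell\mathcal F^n$ is dense in $W_0$ for every Lipschitz length factor. Indeed, $v/\ell$ is Lipschitz for $v\in C_c^\infty(\mathbb R^d\setminus\Gamma)$, and networks are dense in $W^{1,p}(\Omega)$ by Lemma 3. So $\lim_{n_2\to\infty}E$ does not depend on $\ell$. For smooth data, Theorem 2 thus gives convergence for every $\kappa$-regular $\Gamma$ and every Lipschitz length factor, provided that $n_2\to\infty$ is taken first.

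## 4. Comparison with other results

The closest result is Theorem 1 of Sheng and Yang [1]. Its proof uses the assertion that $(u-g)/\ell\in W^{1,p}(\Omega)$. This would force $g=\varphi$ on $\Gamma$, so it does not hold for an inexact fit. Theorems 1 and 2 above establish the intended conclusion for the same class of nonlinearities. They add rates, allow a sampled boundary loss and allow inexact minimization in both stages. In return we require the bound (3), a smooth activation and some regularity of $\varphi$. The rates also require one of (G1)–(G3).

For an exactly known extension, Florencio and Guerrero [9] prove density when the quotient by the boundary factor is smooth. Tepakbong, Fan, Zhou and Zhou [10] prove $H^2$ rates, in terms of the number of collocation points, for residual minimization. They treat linear equations on domains of class at least $C^4$, with a given extension and a factor whose normal derivative does not vanish. Their argument approximates the quotient $(u-g)/\ell$, which is one derivative less regular than $u$.

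For splines and finite elements on smooth domains, it is known that such a factor need not reduce the order [5, 6]. Lemma 5 gives this for networks, at corners and on fractals, and for functions that vanish on $\Gamma$ only approximately. The remainders $H_i$ in its proof are a local form of transfinite interpolation [21].

For nonlinear problems, Dondl, Müller and Zeinhofer [22] prove qualitative convergence of the penalized Deep Ritz method, and Kaltenbach and Zeinhofer [16] derive Céa-type error estimates for $p$-Dirichlet energies. Error estimates for the boundary penalty in linear problems are given in [23]. These works do not concern a separately trained boundary network.

It is known that an $L^2$ boundary residual does not control the energy norm [24]. Existing remedies replace it by a discretization of a stronger norm [25, 26]. Theorem 1 shows that for $p=2$ the plain least-squares loss already attains the optimal exponent under (3). For $p\ne2$, Theorems 1 and 3(b) show that a quasi-optimal least-squares fit costs exactly $\kappa|1/p-1/2|$ derivatives in the worst case. Choosing $q=p$ removes this cost.

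## 5. Examples

The first two examples show what can happen without (3). The last subsection applies the theorems to particular domains.

### 5.1. Laplace equation on a square with one Dirichlet side

Let $\Omega=(0,1)^2$, $\Gamma=\{0\}\times[0,1]$, $\sigma=\sin$ and $\varphi=\psi=0$, so that $u=0$. The construction of [1] gives $\ell=x_1$. Every $g=a\sin x_1$ is an exact minimizer of the boundary loss. We claim that

$$d_n:=\inf_{f\in\mathcal F^n}\|\sin x_1-x_1f\|_{L^1(\Omega)}>0\qquad\text{for every }n.$$

Otherwise, on some horizontal line, a sequence $f_k\in\mathcal F^n$ converges almost everywhere to $S(y)=\sin y/y$. On this line each $f_k$ is a sum of $2n$ exponentials, so the matrix $(f_k(y_i+y_j'))_{i,j=0}^{2n}$ is singular. Hence $\det(S(y_i+y_j'))=0$ for almost all $y_i,y_j'\in(0,1/2)$, and by analyticity for all real values. But $y_i=\pi i$ and $y_j'=-\pi j$ give the identity matrix. This proves the claim.

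Now prescribe any relation $n_2=n_2(n_1)$ and take $g=(n_1/d_{n_2})\sin x_1$. Every element of $g+\ell\mathcal F^{n_2}$ has $L^1$ distance at least $n_1$ from $u$. Thus Theorem 1 of [1] fails as a joint limit, however fast $n_2$ grows.

### 5.2. $p$-Laplace equation on a square with polynomial data

Taking $n_2\to\infty$ first does not help in general. Let $p\ge2$, $\Omega=(0,1)^2$, $\Gamma=\partial\Omega$ and $\varphi=x_1(1-x_1)(1-x_2)$. We use the bounded Lipschitz activation $\sigma(y)=\min\{1,\max\{0,y\}\}$, which permits an exact computation although it is not smooth.

We show that *for every even $n\ge2$ and every minimizing sequence $g_j\in\mathcal F^n$ of the $L^2(\partial\Omega)$ loss,*

$$\inf_{v\in W_0}\|u-g_j-v\|_{1,p}\to\infty.\tag{24}$$

The datum equals $\phi(y)=y(1-y)$ on the bottom side and vanishes on the other three sides. On an interval $[a,b]$, let $\Pi\phi$ be the best affine $L^2$ approximation of $\phi$. Then

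$$\phi-\Pi\phi=-\tfrac1{12}\big((y-a)^2(y-b)^2\big)'',\qquad\|\phi-\Pi\phi\|_{L^2(a,b)}^2=\frac{(b-a)^5}{180}.$$

Integrating by parts twice gives $\int_a^b(\phi-\Pi\phi)G\le0$ for every convex $G$.

Each unit has at most one concave kink on the bottom side. So for $g\in\mathcal F^n$ this side splits into $n+1$ intervals, of lengths $r_i\ge0$, on each of which $g$ is convex. With $\Pi$ acting piecewise, it follows that

$$\|\varphi-g\|_{L^2(\partial\Omega)}^2\ge\frac1{180}\sum_ir_i^5+\|\Pi\phi-g\|_{L^2(\text{bottom})}^2+\|g\|_{L^2(\text{other sides})}^2.\tag{25}$$

Let $r=1/(n+1)$. Then $\sum r_i^5\ge r^4$, with equality only for the uniform partition. For that partition, $\Pi\phi$ is the piecewise linear interpolant of $\phi$ plus $r^2/6$, namely

$$\phi_*(y)=A-2r\sum_{0<ir<1/2}(ir-y)_+-2r\sum_{1/2<ir<1}(y-ir)_+,\qquad A=\frac14-\frac{r^2}{12}.$$

Since $r\le1/3$, we have $A\ge2r^2$. Therefore $A-2r(r-y)_+=A\sigma(1-2r(r-y)/A)$ on $[0,1]$, and $\phi_*$ is a network with $n$ units.

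Subtract $\lambda x_2$ from the argument of every unit and let $\lambda\to\infty$. The networks converge in $L^2(\partial\Omega)$ to $g_*=\phi_*\mathbf 1_{\text{bottom}}$. So the infimum of the squared loss is $r^4/180$, and (25) forces every minimizing sequence to converge to $g_*$.

The function $g_*$ jumps by $r^2/6$ at the origin, so it is not in $H^{1/2}(\partial\Omega)$. Weak compactness gives $\|g_j\|_{H^{1/2}(\partial\Omega)}\to\infty$, and the trace theorem gives (24). In this example the first stage has no minimizer. Solving it accurately enough makes the final error arbitrarily large, for every $\ell$ and every $n_2$.

### 5.3. Polytopes, the Koch snowflake and Lipschitz domains

A convex polytope, with $\Gamma$ a union of facets, satisfies (G1) with affine $l_i$. The condition is preserved when a factor with values in $[0,1]$ is replaced by $1-(1-l_i)^\mu$, for an integer $\mu\ge1$. This covers the square and hypercube geometries of [1] with their original length factors.

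The Koch snowflake, with $\Gamma$ the whole boundary or a closed arc and $\ell$ a regularized distance, satisfies (G2) with $\kappa=\log4/\log3$. The two terms in (21) balance at $n_1\approx n_2^{\kappa/2}\approx n_2^{0.63}$. If $u$ extends smoothly to the plane, then $E$ decays faster than every power of $R$.

Every Lipschitz domain with a $(d-1)$-regular Dirichlet part and a regularized distance satisfies (G3) with $\omega=1$. For smooth data and $p=2$, Theorem 2 gives the rate $n_2^{-(s-1)/d+\varepsilon}$ for all $1<s\le3/2$.

On a Lipschitz polygon, convex or not, one can reach $\omega=2$. Let $\Gamma$ be a finite union of non-overlapping segments $\gamma_i$, let $\Sigma$ be the set of their endpoints, and let $d_\Sigma$ be a regularized distance to $\Sigma$. Let $l_i$ be the signed distance to the line through $\gamma_i$. For small $c$, take a cutoff $\chi_i$ that equals $1$ where $\operatorname{dist}(\cdot,\gamma_i)\le cd_\Sigma$, vanishes where this distance exceeds $2cd_\Sigma$, and satisfies $|D^j\chi_i|\le C_jd_\Sigma^{-j}$. Then

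$$\ell=\sum_i\chi_i|l_i|+\Big(1-\sum_i\chi_i\Big)d_\Sigma$$

satisfies (G3), with $\vartheta=\pm1$ along the segments and $\vartheta=1/\ell$ elsewhere. For $p=2$ the same rate then holds for all $1<s\le2$.

## 6. Conclusion

With a polynomial bound on the weights of the boundary network, the PFNN method converges at explicit rates on polytopes, Lipschitz domains and fractal domains. Without such a bound it can diverge. Under (G1) and (G2), the approximation exponents are optimal for every $p$, and for $p=2$ the computed solution attains them.

For $p\ne2$ we have not shown that the power $\theta$ in (8) is necessary. We have also not removed the loss $\varepsilon$ or tracked the dependence of the constants on $d$. Quadrature and optimization errors in the second stage enter only through the tolerance $\tau$.

## References

1. H. Sheng, C. Yang, PFNN: A penalty-free neural network method for solving a class of second-order boundary-value problems on complex geometries, arXiv:2004.06490.
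2. I. E. Lagaris, A. Likas, D. I. Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, IEEE Trans. Neural Netw. 9 (1998).
3. W. E, B. Yu, The Deep Ritz method, Commun. Math. Stat. 6 (2018).
4. L. V. Kantorovich, V. I. Krylov, *Approximate Methods of Higher Analysis*, Noordhoff, 1958.
5. K. Höllig, U. Reif, J. Wipper, Weighted extended B-spline approximation of Dirichlet problems, SIAM J. Numer. Anal. 39 (2001).
6. M. Duprez, A. Lozinski, φ-FEM: a finite element method on domains defined by level-sets, SIAM J. Numer. Anal. 58 (2020).
7. N. Sukumar, A. Srivastava, Exact imposition of boundary conditions with distance functions in physics-informed deep neural networks, arXiv:2104.08426.
8. J. Berg, K. Nyström, A unified deep artificial neural network approach to partial differential equations in complex geometries, Neurocomputing 317 (2018).
9. R. Florencio, J. Guerrero, A learning-based ansatz satisfying boundary conditions in variational problems, arXiv:2505.12430.
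10. N. Tepakbong, J. Fan, X. Zhou, D.-X. Zhou, $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, arXiv:2607.19167.
11. P. W. Jones, Quasiconformal mappings and extendability of functions in Sobolev spaces, Acta Math. 147 (1981).
12. A. Jonsson, H. Wallin, *Function Spaces on Subsets of $\mathbb R^n$*, Harwood, 1984.
13. H. Wallin, The trace to the boundary of Sobolev spaces on a snowflake, Manuscripta Math. 73 (1991).
14. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
15. S.-S. Chow, Finite element error estimates for non-linear elliptic equations of monotone type, Numer. Math. 54 (1989).
16. A. Kaltenbach, M. Zeinhofer, The Deep Ritz method for parametric $p$-Dirichlet problems, arXiv:2207.01894.
17. H. Triebel, *Theory of Function Spaces*, Birkhäuser, 1983.
18. S. Sonoda, N. Murata, Neural network with unbounded activation functions is universal approximator, Appl. Comput. Harmon. Anal. 43 (2017).
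19. H. N. Mhaskar, Dimension independent bounds for general shallow networks, Neural Networks 123 (2020).
20. K. Jetter, J. Stöckler, J. D. Ward, Error estimates for scattered data interpolation on spheres, Math. Comp. 68 (1999).
21. W. J. Gordon, Blending-function methods of bivariate and multivariate interpolation and approximation, SIAM J. Numer. Anal. 8 (1971).
22. P. Dondl, J. Müller, M. Zeinhofer, Uniform convergence guarantees for the Deep Ritz method for nonlinear problems, arXiv:2111.05637.
23. J. Müller, M. Zeinhofer, Error estimates for the Deep Ritz method with boundary penalty, arXiv:2103.01007.
24. J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, Mathematical and Scientific Machine Learning, 2022.
25. A. Bonito, R. DeVore, G. Petrova, J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, IMA J. Numer. Anal. (2026).
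26. H. Monsuur, R. Smeets, R. Stevenson, Quasi-optimal least squares: inhomogeneous boundary conditions, and application with machine learning, arXiv:2412.05965.
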